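\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\left\langle#1,\,#2\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\hd}{hd}
\DeclareMathOperator{\sgn}{sgn}

\title{Resilient Distributed Optimization for Every $n>2f+r$:\\ A Square-Root Law for the Cost of Stragglers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies server-based optimization with $n$ agents, of which $f$ may be Byzantine and $r$ may miss any given round. Under $(f,r;\epsilon)$-redundancy, Liu, Gupta and Vaidya obtain an error of order $(f+r)\kappa\epsilon$, where $\kappa$ is the condition number, provided that $(f+r)\kappa/n$ is small. We remove this proviso. For convex local costs and every $n>2f+r$, we obtain error
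\[
O\Big(\epsilon\sqrt{1+\kappa r/(n-2f)}\Big)
\]
with the same communication protocol. Without Byzantine agents, the algorithm converges linearly and takes polynomial time for every $r<n$. We prove a matching lower bound. It holds for all algorithms when $r^2\le n-2f-r$, and otherwise for all algorithms that use subexponentially many rounds. Without stragglers, our error is $\sqrt{2d/(d+1)}\,\epsilon$ in dimension $d$, and this constant is exact. The number of rounds is exponential in $f$, which we show is necessary for any error $o(\sqrt\kappa)\,\epsilon$. We also remove the proviso for non-convex local costs, with a weaker error bound.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider a trusted server and $n$ agents, where agent $i\in[n]=\{1,\dots,n\}$ holds a cost function $Q_i:\R^d\to\R$. For a set $S$ of agents, write
\[
Q_S=\frac1{|S|}\sum_{i\in S}Q_i,\qquad x_S=\arg\min_x Q_S(x).
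\]
The server wants to minimize the average cost of the non-faulty agents. Up to $f$ agents, fixed but unknown, are \emph{Byzantine}. In addition, $r$ agents are \emph{stragglers} in each round, and they may change from round to round. We assume $n>2f+r$ throughout.

We use the protocol of Liu, Gupta and Vaidya \cite{source}. In a \emph{round}, the server broadcasts one point and receives a vector from each of $n-r$ identified agents. An adversary chooses these agents after seeing the point, and later replies are discarded. A non-faulty agent sends its gradient at the point, while a faulty one may send anything. As in \cite{source}, \emph{Problem B} is the case $r=0$, \emph{Problem C} is the case $f=0$, and \emph{Problem D} is the general case. The next two definitions also come from \cite{source}.

\begin{definition}[$(f,r;\epsilon)$-resilience]
An algorithm is $(f,r;\epsilon)$-resilient if, in every execution, its output is within $\epsilon$ of $x_\Hc$ for every set $\Hc$ of $n-f$ non-faulty agents.
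\end{definition}

\begin{definition}[$(f,r;\epsilon)$-redundancy]
The costs are $(f,r;\epsilon)$-redundant if the minimizer sets of $Q_S$ and $Q_{\widehat S}$ are within Hausdorff distance $\epsilon$ whenever $\widehat S\subseteq S\subseteq[n]$, $|S|=n-f$ and $|\widehat S|\ge n-2f-r$.
\end{definition}

Let $\mu$ and $\gamma$ be the smoothness and strong convexity constants, defined in Section~\ref{sec:upper}. We write
\[
\kappa=\mu/\gamma,\qquad q=n-2f-r,\qquad h=\min\{r,q\},\qquad \rho=h/q .
\]
Note that $r/(n-2f)\le\rho\le 2r/(n-2f)$.

\subsection{Open problems and our results}

The main theorem of \cite{source}, in the updated form of \cite{impact}, states that gradient descent with the comparative gradient elimination (CGE) filter has limiting error at most
\begin{equation}
\frac{4(f+r)\kappa\epsilon}{\alpha},\qquad\text{provided that}\qquad \alpha=\frac{n-f-2\kappa(f+r)}{n-r}>0 .
\label{eq:old}
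\end{equation}
For $f=0$, the bound is $2r\kappa\epsilon/(1-r\kappa/n)$, provided that $r\kappa<n$. Thus nothing is guaranteed once a $1/\kappa$ fraction of the agents is slow. This leaves open what redundancy guarantees in the rest of the range $n>2f+r$, and whether the error must grow with $\kappa$. Table~\ref{tab} summarizes our answers. Byzantine agents force no dependence on $\kappa$ in the error, but they force many rounds. Stragglers force the error to grow as $\sqrt{\kappa\rho}$.

\begin{table}[ht]
\centering\small
\caption{Error divided by $\epsilon$, with $j_d=\sqrt{2d/(d+1)}$. Our upper bounds hold up to an arbitrarily small slack. Section~\ref{sec:lower} gives the scope of each lower bound.}
\label{tab}
\begin{tabular}{llll}
\toprule
Problem & Earlier upper bound & Our upper bound & Our lower bound\\
\midrule
B & $2$, given the whole costs \cite{approx} & $j_d$ & $j_d$\\
C, convex $Q_i$ & $2r\kappa/(1-r\kappa/n)$ if $r\kappa<n$ & $1+\sqrt{2\kappa\rho}$ & $\Omega(\sqrt{1+\kappa\rho})$\\
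D, convex $Q_i$ & $4(f+r)\kappa/\alpha$ if $\alpha>0$ & $j_d(1+\sqrt{2\kappa\rho})$ & $\Omega(\sqrt{1+\kappa\rho})$\\
D, general $Q_i$ & $4(f+r)\kappa/\alpha$ if $\alpha>0$ & $j_d(1+\min\{\kappa\rho,\sqrt{2\kappa}\})$ & $\Omega(\sqrt{1+\kappa\rho})$\\
\bottomrule
\end{tabular}
\end{table}

All our upper bounds use Algorithm~\ref{alg}. It rests on the following observation. The functions $Q_S$ that the server sees have different minimizers. However, for $S\subseteq\Hc$ with $|S|\ge q$, the functions $x\mapsto\min_{\norm{y-x}\le\epsilon}Q_S(y)$ are all minimized at $x_\Hc$. The server therefore descends on one $Q_S$ inside a ball of radius $\epsilon$, and then moves the ball in the direction in which the iterates pressed against its boundary. A missing gradient is replaced by the one stored at the center of the ball, so it is out of date by a distance of at most $\epsilon$.

\begin{algorithm}[t]
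\caption{One epoch of anchored gradient descent}
\label{alg}
\textbf{Input:} $\mu$, $\epsilon$, an integer $K$, a set $U$ of $n-2f$ agents, and a point $x^0$.

For $t=0,\dots,K-1$, perform the following steps.
\begin{description}[nosep]
\item[Step 1:] Broadcast the anchor $x^t$. Let $S^t$ be the set of agents in $U$ that reply, so that $|S^t|\ge q$. Store their replies and set $y^{t,0}=x^t$.
\item[Step 2:] For $s=0,\dots,K-1$, broadcast $y^{t,s}$. For each agent in $S^t$, take its new reply if there is one, and its reply from Step 1 otherwise. Let $g^{t,s}$ be the average of these vectors, and put $w^{t,s}=y^{t,s}-g^{t,s}/(2\mu)$. Let $y^{t,s+1}$ be the projection of $w^{t,s}$ onto the ball of radius $\epsilon$ around $x^t$.
\item[Step 3:] Set $x^{t+1}=x^t+\frac1K\sum_{s=0}^{K-1}(w^{t,s}-y^{t,s+1})$.
\end{description}
\textbf{Output:} the average of $y^{t,s}$ over $0\le t,s<K$.

In the \emph{frozen} variant, Step 2 always uses the replies from Step 1.
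\end{algorithm}

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:upper} and~\ref{sec:lower} state the upper and lower bounds, and Section~\ref{sec:summary} discusses what remains open. The proofs are in the appendices.

\section{Related work}
\label{sec:related}

\textbf{Redundancy in cost functions.} Gupta and Vaidya \cite{gv} identified the redundancy needed for exact Byzantine optimization. For $r=0$, Liu, Gupta and Vaidya \cite{approx} showed that $(f,0;\epsilon)$-redundancy is necessary for error $\epsilon$, and that it suffices for error $2\epsilon$ if the agents send their entire cost functions. Our treatment of faulty agents adapts their enumeration of subsets. For $r>0$, the best bounds under redundancy that we know of are those of \cite{source,impact} quoted above.

\textbf{Bounded gradient dissimilarity.} Su, Xiang, Xu and Yang \cite{su} found minimax rates for adversarial stragglers when the local gradients are close to their mean at every point. Tight bounds and accelerated methods for Byzantine agents are known under the same type of hypothesis \cite{allouah,gaucher}. These works measure heterogeneity through gradients, and they limit the fraction of affected agents in terms of that heterogeneity. Redundancy constrains only the minimizers.

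\textbf{Minimizers of sums.} Hendrickx and Rabbat \cite{hr} showed that a sum of smooth strongly convex functions with minimizers in a unit ball has its minimizer at distance $O(\sqrt\kappa)$, and that this order is attained. Zamani, Glineur and Hendrickx \cite{zgh} found the tight bound. These results anticipate the scale $\sqrt\kappa\,\epsilon$. They do not involve a straggler fraction, and they do not bound what an adaptive server can learn.

\textbf{Techniques.} Minimization over a ball is used as a primitive by Carmon et al.\ \cite{carmon} and by Gruntkowska et al.\ \cite{brox}. The latter define the ball envelope $\min_{\norm{y-x}\le\epsilon}Q(y)$ and note that its minimizers form the $\epsilon$-neighborhood of those of $Q$. Stored gradients are standard \cite{svrg,mifa}, and treating a gradient at a nearby point as an inexact oracle follows \cite{dgn}. The hidden path in our lower bound adapts the fixed-point construction of Hirsch, Papadimitriou and Vavasis \cite{hpv}, and Rubinstein's embedding of it by a code \cite{rub}. Our smooth cutoff is a case of Lasry--Lions regularization \cite{ll}.

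\section{Problems C and D}
\label{sec:upper}

We make two assumptions on the non-faulty agents.

\begin{assumption}
\label{as:smooth}
For each non-faulty agent $i$, the function $Q_i$ is $\mu$-smooth, that is, $\nabla Q_i$ is $\mu$-Lipschitz on $\R^d$.
\end{assumption}

\begin{assumption}
\label{as:sc}
For each set $S$ of non-faulty agents with $q\le|S|\le n-f$, the function $Q_S$ is $\gamma$-strongly convex.
\end{assumption}

For $f=0$, these are the assumptions of \cite{source}. For $f>0$, they follow from the hypotheses of \eqref{eq:old}, as shown in Section~\ref{sec:D}. We speak of the \emph{convex case} if, in addition, every non-faulty $Q_i$ is convex. Define
\[
\D=\begin{cases}
\big(1+\min\{\kappa\rho,\sqrt{2\kappa\rho}\}\big)\,\epsilon&\text{in the convex case},\\[2pt]
\big(1+\min\{\kappa\rho,\sqrt{2\kappa}\}\big)\,\epsilon&\text{otherwise}.
\end{cases}
\]
The frozen variant of Algorithm~\ref{alg} is used only outside the convex case, and only if $\kappa\rho>\sqrt{2\kappa}$.

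\subsection{Asynchronous optimization}

Fix $\theta\in(0,1]$ and let $K=\lceil48\kappa/\theta^2\rceil$. Run $J$ epochs of Algorithm~\ref{alg}, starting the first at $x^{\rm init}$ and each later one at the preceding output. Call the final output $\widehat x_U$. This takes $JK(K+1)$ rounds.

\begin{theorem}
\label{thm:C}
Suppose that Assumptions~\ref{as:smooth} and~\ref{as:sc} hold and that the costs are $(f,r;\epsilon)$-redundant. If $U$ is contained in a set $\Hc$ of $n-f$ non-faulty agents, then for every choice of stragglers,
\[
\norm{\widehat x_U-x_\Hc}\le(1+\theta)\,\D+4^{-J}\norm{x^{\rm init}-x_\Hc}.
\]
\end{theorem}

Taking $U=\Hc=[n]$ solves Problem C for every $r<n$, with $O(nd)$ arithmetic operations per round. For $r\ge1$, we have $\D\le(1+r\kappa)\epsilon\le2r\kappa\epsilon$, which is smaller than the earlier bound. In the earlier range $r\kappa<n$, we also have $\D<3\epsilon$.

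\subsection{Asynchronous Byzantine optimization}
\label{sec:D}

Let $\Gamma$ be a known bound on $\norm{x^{\rm init}-x_\Hc}$, such as the diameter of the compact set used in \cite{source}. Put $E=(1+\theta)\D+4^{-J}\Gamma$. The server computes $\widehat x_U$ for every set $U$ of $n-2f$ agents. It then outputs the center of the smallest ball containing
\[
\mathcal C=\bigcup_{|G|=n-f}\ \bigcap_{U\subseteq G,\ |U|=n-2f}\big\{x:\norm{x-\widehat x_U}\le E\big\}.
\]

\begin{theorem}
\label{thm:D}
Suppose that Assumptions~\ref{as:smooth} and~\ref{as:sc} hold and that the costs are $(f,r;\epsilon)$-redundant. For every $n>2f+r$, the algorithm above uses $\binom n{2f}JK(K+1)$ rounds, and its output $\widehat x$ satisfies
\[
\norm{\widehat x-x_\Hc}\le\sqrt{\frac{2d}{d+1}}\,\Big((1+\theta)\,\D+4^{-J}\Gamma\Big)
\]
for every set $\Hc$ of $n-f$ non-faulty agents.
\end{theorem}

Theorem~\ref{thm:D} applies whenever \eqref{eq:old} does. Indeed, suppose only that each $Q_\Hc$ is $\gamma'$-strongly convex, with $(n-f)\gamma'>2(f+r)\mu$. For $S\subseteq\Hc$ with $|S|\ge q$, smoothness shows that $Q_S$ is strongly convex with constant $\mu-(n-f)(\mu-\gamma')/|S|$. This is smallest at $|S|=q$, where it exceeds $(f+r)\mu/q$. Hence Assumption~\ref{as:sc} holds with $\kappa\rho<1$, and $\D\le2\epsilon$.

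Unlike CGE, the algorithm uses the value of $\epsilon$. If only a range is known, one can try the guesses $\epsilon_{\max},\epsilon_{\max}/2,\dots$, as in Lepski's method. Each guess that is at least $\epsilon$ yields a ball containing $x_\Hc$. Take the longest initial run of balls that have a common point, and output such a point. This loses a factor of at most four.

\section{Lower bounds}
\label{sec:lower}

In this section, an algorithm may be randomized, may use unlimited computation and memory, and knows all the parameters. Fix $\mu\ge\gamma>0$ and $\epsilon>0$. We say that error $L$ \emph{can be forced} on an algorithm if there are costs and an adversary with two properties:
\begin{itemize}[nosep]
\item every $Q_i$ is $\mu$-smooth and $\gamma$-strongly convex, and the costs are $(f,r;\epsilon)$-redundant;
\item the output is at distance at least $L$ from $x_\Hc$ with probability at least $1/3$.
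\end{itemize}
In particular, these instances belong to the convex case. Below, $c>0$ is an absolute constant.

\begin{theorem}
\label{thm:strag}
Let $n>2f+r$ and $f+r\ge1$.
\begin{enumerate}[nosep,label=(\alph*)]
\item If $d\ge2$, error $c\epsilon\sqrt{1+\kappa\min\{r,\sqrt q\}/q}$ can be forced on every algorithm.
\item If $d\ge h+1$, error $c\epsilon\sqrt{1+\kappa\rho}$ can be forced on every algorithm that uses at most $e^{ch}$ rounds.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{thm:byz}
Let $r=0$, $f\ge1$ and $n>2f$.
\begin{enumerate}[nosep,label=(\alph*)]
\item Let $n\ge(d+1)f$ and $C<\sqrt{2d/(d+1)}$. There are $\mu,\gamma,\epsilon>0$ such that no deterministic algorithm is $(f,0;C\epsilon)$-resilient for all $\mu$-smooth, $\gamma$-strongly convex, $(f,0;\epsilon)$-redundant costs. This remains true if the agents send their entire cost functions.
\item If $n\ge144f$ and $d\ge n+1$, error $c\epsilon\sqrt\kappa$ can be forced on every algorithm that uses at most $\frac1{10}\big(\frac{n}{144f}\big)^{f/2}$ rounds.
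\end{enumerate}
\end{theorem}

\subsection{Discussion}

In the convex case with $r\le\sqrt q$ and $d\ge2$, Theorems~\ref{thm:D} and~\ref{thm:strag}(a) show that the optimal error is
\[
\Theta\Big(\epsilon\sqrt{1+\kappa r/(n-2f)}\Big).
\]
For larger $r$ and $d\ge h+1$, this is the optimal error for every round budget that is at least that of Theorem~\ref{thm:D} and at most $e^{ch}$. For example, let $f=0$ and $r=n/2$. Then $O(\kappa^2\log(2+\Gamma/\epsilon))$ rounds give error $O(\sqrt\kappa\,\epsilon)$, and a sufficiently large constant-factor improvement requires $e^{\Omega(n)}$ rounds. Within the same scope, error $O(\epsilon)$ is attainable exactly when $\kappa r=O(n-2f)$, whether or not the local costs are convex.

Theorem~\ref{thm:byz} addresses the two costs of passing from Theorem~\ref{thm:C} to Theorem~\ref{thm:D}. The factor $\sqrt{2d/(d+1)}$ cannot be lowered. For $n\ge300f$, the factor $\binom n{2f}=e^{\Theta(f\log(n/f))}$ is necessary up to the constant in the exponent.

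The idea behind Theorem~\ref{thm:strag} is as follows. The variable has a well-conditioned part $u$ and a weakly curved coordinate $z$. At the minimizer of $Q_S$, the value of $u$ records which agents belong to $S$. That value switches on some members of $S$, and they push $z$ in a secret direction. Thus \emph{every} large set has its minimizer far out in that direction, and redundancy holds. Yet at each query, the adversary can silence all the agents that are switched on.

\section{Summary}
\label{sec:summary}

Redundancy gives resilience for every $n>2f+r$, whatever the condition number. For convex costs, we obtained error $O(\epsilon\sqrt{1+\kappa r/(n-2f)})$, matching lower bounds, and the exact constant in the absence of stragglers.

\textbf{Discussion on limitations.} For $r>\sqrt q$, we do not know the optimal error with unlimited rounds. It lies between the bounds of Theorems~\ref{thm:strag}(a) and~\ref{thm:D}. For non-convex local costs, our bounds match when $\kappa\rho=O(1)$ or $\rho=\Omega(1)$, and leave a gap in between. Theorem~\ref{thm:strag} concerns the protocol of Section~\ref{sec:intro}. It does not cover protocols that use late replies or send different points to different agents. We have not optimized the constant $c$, and we do not treat stochastic gradients.

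\appendix

\section{Proofs of theorems in Section 3}

\subsection{One inner step}

Write $\Delta=\D-\epsilon$.

\begin{lemma}
\label{lem:step}
Under the hypotheses of Theorem~\ref{thm:C}, there is $b\in[1/(3\kappa),1]$ such that, for all $t$ and $s$,
\[
\norm{w^{t,s}-x_{S^t}}^2\le(1-b)\norm{y^{t,s}-x_{S^t}}^2+b\Delta^2 .
\]
\end{lemma}

\begin{proof}
We drop the indices, so that $x$ is the anchor and $\norm{y-x}\le\epsilon$. In the ordinary variant, the fraction of $S$ whose stored gradient is used is at most $\min\{r/q,1\}=\rho$.

\textbf{First}, consider $\Delta=\kappa\rho\epsilon$. Smoothness gives $\norm{g-\nabla Q_S(y)}\le\rho\mu\epsilon$. Let $b=1/(2\kappa)$. The map $y\mapsto y-\nabla Q_S(y)/(2\mu)$ fixes $x_S$, and it is the gradient of a convex $(1-b)$-smooth function. Hence
\[
\norm{w-x_S}\le(1-b)\norm{y-x_S}+\rho\epsilon/2=(1-b)\norm{y-x_S}+b\Delta .
\]
The claim follows by convexity of the square.

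\textbf{Second}, consider the convex case with $\Delta^2=2\kappa\rho\epsilon^2$. For any point $v$, convexity and smoothness give
\begin{equation}
\ip{\nabla Q_i(v)}{w-x_S}\ge Q_i(w)-Q_i(x_S)-\tfrac\mu2\norm{w-v}^2 .
\label{eq:three}
\end{equation}
Put $\ell=\norm{w-y}$, so that $\norm{w-x}\le\ell+\epsilon$. Average \eqref{eq:three} over $i\in S$, with $v=y$ for new replies and $v=x$ for stored ones. By strong convexity of $Q_S$,
\[
\ip g{w-x_S}\ge\tfrac\gamma2\norm{w-x_S}^2-\tfrac\mu2\big(\ell^2+2\rho\ell\epsilon+\rho\epsilon^2\big).
\]
Since $y-w=g/(2\mu)$, it follows that
\begin{align*}
\norm{y-x_S}^2&=\norm{w-x_S}^2+\ell^2+\tfrac1\mu\ip g{w-x_S}\\
&\ge\big(1+\tfrac1{2\kappa}\big)\norm{w-x_S}^2+\tfrac12(\ell-\rho\epsilon)^2-\tfrac12(\rho^2+\rho)\epsilon^2\\
&\ge\big(1+\tfrac1{2\kappa}\big)\norm{w-x_S}^2-\rho\epsilon^2 .
\end{align*}
This is the claim with $b=1/(2\kappa+1)$.

\textbf{Third}, in the frozen variant we have $g=\nabla Q_S(x)$. Apply \eqref{eq:three} to the convex function $Q_S$, with $v=x$. The preceding computation then holds with $1$ in place of $\rho$, and gives $\Delta^2=2\kappa\epsilon^2$.
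\end{proof}

\subsection{Proof of Theorem~\ref{thm:C}}

\begin{proof}
\textbf{First}, we bound the progress of the anchor. Fix $t$ and drop it from the notation. Let $e_s=\norm{y^s-x_S}$ and $p^s=w^s-y^{s+1}$. Either $p^s=0$, or $y^{s+1}$ is on the boundary of the ball and $p^s$ is an outward normal there. In both cases, $\ip{p^s}{y^{s+1}-x}=\epsilon\norm{p^s}$. Redundancy gives $\norm{x_S-x_\Hc}\le\epsilon$, so
\[
\ip{p^s}{y^{s+1}-x_S}=\epsilon\norm{p^s}+\ip{p^s}{x-x_\Hc}+\ip{p^s}{x_\Hc-x_S}\ge\ip{p^s}{x-x_\Hc}.
\]
Consequently,
\begin{align*}
\norm{w^s-x_S}^2&\ge e_{s+1}^2+2\ip{p^s}{x-x_\Hc}+\norm{p^s}^2\\
&=e_{s+1}^2+\norm{x+p^s-x_\Hc}^2-\norm{x-x_\Hc}^2 .
\end{align*}
Combine this with Lemma~\ref{lem:step} and average over $0\le s<K$. Since $x^{t+1}$ is the average of the points $x^t+p^s$, convexity gives
\begin{equation}
\norm{x^{t+1}-x_\Hc}^2-\norm{x^t-x_\Hc}^2+\frac bK\sum_{s<K}e_s^2\le b\Delta^2+\frac{e_0^2-e_K^2}K .
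\label{eq:anchor}
\end{equation}
Every $y^s$ is within $\epsilon$ of $y^0$, so $|e_s-e_0|\le\epsilon$. Therefore
\[
e_0^2-e_K^2\le2e_0(e_0-e_K)\le2\epsilon e_0\le2\epsilon\Big(\epsilon+\frac1K\sum_{s<K}e_s\Big).
\]

\textbf{Second}, we bound the error after one epoch. Let $R=\norm{x^0-x_\Hc}$, and let $e$ be the root mean square of $\norm{y^{t,s}-x_{S^t}}$ over $0\le t,s<K$. Put $\lambda=\theta/4$, so that $1/(bK)\le\lambda^2$. Averaging \eqref{eq:anchor} over $t$ yields
\[
e^2\le\Delta^2+\lambda^2\big(R^2+2\epsilon^2+2\epsilon e\big).
\]
Solving this quadratic inequality and using $\lambda\le1/4$, we obtain
\[
e\le2\lambda^2\epsilon+\Delta+\lambda R+\sqrt2\lambda\epsilon\le\Delta+\lambda R+2\lambda\epsilon .
\]
The output of the epoch is therefore within $\epsilon+e\le(1+2\lambda)\D+\lambda R$ of $x_\Hc$.

\textbf{Finally}, after $J$ epochs the error is at most $\frac{1+2\lambda}{1-\lambda}\D+\lambda^J\norm{x^{\rm init}-x_\Hc}$. The theorem follows because $\frac{1+2\lambda}{1-\lambda}\le1+4\lambda=1+\theta$.
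\end{proof}

\subsection{Proof of Theorem~\ref{thm:D}}

\begin{proof}
By Theorem~\ref{thm:C}, each $x_\Hc$ belongs to $\mathcal C$, with $G=\Hc$ as a witness. Let $x,x'\in\mathcal C$ have witnesses $G,G'$. The intersection $G\cap G'$ contains a set $U$ of size $n-2f$, and both points are within $E$ of $\widehat x_U$. Thus $\mathcal C$ has diameter at most $2E$.

Jung's theorem \cite{jung} states that a subset of $\R^d$ of diameter $L$ lies in a closed ball of radius $L\sqrt{d/(2d+2)}$. Taking $L=2E$ completes the proof.
\end{proof}

\section{Proofs of theorems in Section 4}

\subsection{Preliminaries}
\label{sec:prelim}

Except in Theorem~\ref{thm:byz}(a), we construct two instances indexed by $\sigma\in\{+,-\}$, and run the algorithm on both with the same coins. Suppose that the two targets $x_\Hc$ are at least $2L$ apart, and that the server's views coincide with probability at least $0.9$. Then in one instance the error is at least $L$ with probability at least $0.45$, so error $L$ can be forced. To raise the dimension, add $\frac\gamma2\norm\cdot^2$ in the unused coordinates.

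The adversary can \emph{hide} any set $P$ with $2f\le|P|\le2f+r$, as follows. It chooses disjoint sets $F^+,F^-\subseteq P$ of size $f$. In instance $\sigma$, the agents in $F^\sigma$ are faulty and report the gradients of their costs in instance $-\sigma$. The $|P|-2f$ agents of $P$ outside $F^+\cup F^-$ always straggle. The replies from $P$ are then the same in both instances.

\begin{lemma}
\label{lem:trivial}
If $f+r\ge1$, error $\epsilon/4$ can be forced on every algorithm.
\end{lemma}

\begin{proof}
Let $d=1$ and $B=\epsilon\max\{1,q/(n-q)\}$. Give $q$ agents the cost $\frac\mu2x^2$. Give the other $2f+r$ agents the cost $\frac\mu2(x-\sigma B)^2$, and hide them. If $|S|\ge q$, then $0\le\sigma x_S\le B\min\{1,(n-q)/q\}=\epsilon$, so redundancy holds. Moreover,
\[
\sigma x_\Hc=B\,\frac{f+r}{n-f}\ge B\,\frac{n-q}{2n}=\epsilon\,\frac{\max\{n-q,q\}}{2n}\ge\frac\epsilon4 .\qedhere
\]
\end{proof}

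\begin{lemma}
\label{lem:cut}
For every closed $Y\subseteq\R^m$ and $a>0$, there is a $(12/a^2)$-smooth function $\pi:\R^m\to[0,1]$ with $\norm{\nabla\pi}\le4/a$ and $\pi=1$ on $Y$, such that $\pi$ and $\nabla\pi$ vanish wherever $\dist(u,Y)\ge a$.
\end{lemma}

\begin{proof}
If $Y$ is empty, take $\pi=0$. Otherwise, rescale so that $a=1$, and define
\[
\phi(v)=\max\{0,1-\dist(v,Y)^2\},\qquad\pi(u)=\min_v\big\{\phi(v)+2\norm{u-v}^2\big\}.
\]
The function $\psi(v)=\phi(v)+\norm v^2$ is convex, since it is the maximum of $\norm v^2$ and a supremum of affine functions. Its Moreau envelope $\Psi(w)=\min_v\{\psi(v)+\norm{v-w}^2\}$ has gradient $2(w-v(w))$, where the minimizer $v(w)$ is $1$-Lipschitz in $w$. Since $\pi(u)=\Psi(2u)-2\norm u^2$, we get $\nabla\pi(u)=4(u-v(2u))$, which is $12$-Lipschitz.

Clearly $0\le\pi\le\phi\le1$. Hence $2\norm{u-v(2u)}^2\le1$, and $\norm{\nabla\pi}\le4$. For $u\in Y$, we have $\phi(v)\ge1-\norm{u-v}^2$ for all $v$, so $\pi(u)=1$. If $\dist(u,Y)\ge1$, then $\pi$ attains its minimum value $0$ at $u$, so its gradient vanishes there too.
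\end{proof}

\subsection{A common family of costs}

Fix the constants $a=10^{-4}$, $\nu=a^2/32$ and $c_1=1/800$. Let $k$ be an integer with $1\le k\le q$ and $\kappa k\ge4q$. Put
\[
\gamma_0=4/\kappa\le k/q,\qquad\omega=\sqrt{\gamma_0q/k}\le1,\qquad Z=\frac{c_1\nu}{20\omega}.
\]
Each construction below specifies the following data:
\begin{itemize}[nosep]
\item disjoint sets of agents $A$ and $P$, with $|A|\le2k$ and $n-|P|\le2q$;
\item for each $i\in A$, a closed set $Y_i\subseteq\R^m$, with cutoff $\pi_i$ given by Lemma~\ref{lem:cut};
\item for each $i\in[n]$, a $2$-smooth, $\gamma_0$-strongly convex function $V_i$ on $\R^m$.
\end{itemize}
For $(u,z)\in\R^m\times\R$, define
\[
Q_i^\sigma(u,z)=V_i(u)+\frac{\gamma_0}2z^2+\frac12(|z|-Z)_+^2+W_i^\sigma(u,\omega z),
\]
where
\[
W_i^\sigma(u,\zeta)=\begin{cases}
\frac12\norm u^2+\frac12\zeta^2-\sigma\nu\,\pi_i(u)\sin\zeta,&i\in A,\\
-\sigma\nu\zeta,&i\in P,\\
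0,&\text{otherwise}.
\end{cases}
\]
The gradient of $\nu\pi_i(u)\sin\zeta$ has Lipschitz constant at most $\nu(12/a^2+8/a+1)\le1$. Thus $W_i^\sigma$ is convex and $2$-smooth, and each $Q_i^\sigma$ is $4$-smooth and $\gamma_0$-strongly convex. If $i\in A$ and $\dist(u,Y_i)\ge a$, the gradient of $Q_i^\sigma$ at $(u,z)$ is the same as it would be with $\pi_i\equiv0$. In particular, it does not depend on $\sigma$.

For $|S|\ge q$, let $(u,z)$ be the minimizer of $Q_S^\sigma$, and let $s=|S\cap P|$. Then $|S|\le2q+s$. Since $\nu\norm{\nabla\pi_i}\le a/8$, stationarity in $u$ gives
\begin{equation}
\sum_{i\in S}\nabla V_i(u)+|S\cap A|\,u=\xi,\qquad\text{where }\norm\xi\le\tfrac a8|S\cap A| .
\label{eq:u}
\end{equation}

\begin{lemma}
\label{lem:push}
Suppose that, for both $\sigma$ and all $S$ with $|S|\ge q$, the minimizer satisfies
\begin{equation}
\norm u\le99\qquad\text{and}\qquad\Pi:=s+\sum_{i\in S\cap A}\pi_i(u)\ge c_1k .
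\label{eq:cond}
\end{equation}
Then the rescaled costs $x\mapsto\frac\mu4(\frac\epsilon{200})^2Q_i^\sigma(200x/\epsilon)$ are $\mu$-smooth, $\gamma$-strongly convex and $(f,r;\epsilon)$-redundant. The targets of the two rescaled instances are at distance $\Omega(\epsilon\sqrt{\kappa k/q})$.
\end{lemma}

\begin{proof}
We show that $Z\le\sigma z\le Z+1$. By symmetry, take $\sigma=+$. Stationarity in $z$ reads
\[
\big(|S|\gamma_0+|S\cap A|\omega^2\big)z+|S|\sgn(z)(|z|-Z)_+=\nu\omega\Big(s+\cos(\omega z)\sum_{i\in S\cap A}\pi_i(u)\Big).
\]
Both terms on the left have the sign of $z$, and the right side is at most $\nu|S|$ in absolute value. Hence $|z|\le Z+\nu$, so $|\omega z|\le1$ and $\cos(\omega z)\ge1/2$.

Since $\Pi\ge\max\{c_1k,s\}$, the right side is at least $\nu\omega\Pi/2\ge c_1\nu\omega(4k+s)/10$. On the other hand, $|S|\gamma_0\le(2k+s)\omega^2$. If $z\le Z$, the left side would be at most $(4k+s)\omega^2Z=c_1\nu\omega(4k+s)/20$, a contradiction.

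Within one instance, all these minimizers are therefore at mutual distance at most $199$. Minimizers from different instances are at least $2Z=\Omega(\sqrt{\kappa k/q})$ apart. Rescaling gives the claims.
\end{proof}

It remains, in each construction, to verify \eqref{eq:cond} and to show that the views coincide. We do this before rescaling. If $\kappa k<4q$, including when $k=0$, Lemma~\ref{lem:trivial} already forces error $\Omega(\epsilon\sqrt{1+\kappa k/q})$. So we always assume $\kappa k\ge4q$.

For both parts of Theorem~\ref{thm:strag}, we take $k\le h$, $|P|=2f+r-k$ and $|A|=2k$. Exactly $q-k$ agents lie outside $A\cup P$, so
\begin{equation}
|S\cap A|\ge k-s\qquad\text{whenever }|S|\ge q .
\label{eq:count}
\end{equation}
The adversary hides $P$. In each round, it also silences $k$ agents of $A$, for a total of $r$ stragglers.

\subsection{Proof of Theorem~\ref{thm:strag}(a)}

\begin{proof}
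Let $k=\min\{r,\lfloor\sqrt q\rfloor\}$ and $m=1$. Split $A$ into halves $A_+$ and $A_-$. Let $Y_i=[1,\infty)$ for $i\in A_+$ and $Y_i=(-\infty,-1]$ for $i\in A_-$. Define
\[
V_i(u)=\frac{\gamma_0}2u^2+\frac12(|u|-1)_+^2-64k\Big(\one_{i\in A_+}-\one_{i\in A_-}+\frac{\one_{i\notin P}}{4q}\Big)u .
\]

\textbf{First}, we verify \eqref{eq:cond}. Put $n_\pm=|S\cap A_\pm|$ and $\beta=|S\setminus P|/(4q)\le1/2$. Equation \eqref{eq:u} becomes
\[
\big(|S|\gamma_0+|S\cap A|\big)u+|S|\sgn(u)(|u|-1)_+=64k(n_+-n_-+\beta)+\xi,\qquad|\xi|\le k .
\]
The right side is at most $97k^2\le97|S|$ in absolute value, so $|u|\le98$.

If $s\ge k/2$, then $\Pi\ge k/2$. Otherwise $\beta\in[1/8,1/2]$. The right side then has absolute value at least $7k$, and it is positive exactly when $n_+\ge n_-$. For $|u|\le1$, the left side has absolute value at most $4k+s<5k$. Hence $u>1$ if $n_+\ge n_-$, and $u<-1$ otherwise. By \eqref{eq:count}, we get $\Pi\ge s+\max\{n_+,n_-\}\ge k/2$.

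\textbf{Second}, the adversary silences $A_+$ when the query has $u\ge0$, and $A_-$ otherwise. For each replying agent $i\in A$, we have $\dist(u,Y_i)\ge1$. Thus the two views coincide in all rounds. Lemma~\ref{lem:push} completes the proof, since $k\ge\frac12\min\{r,\sqrt q\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:strag}(b)}

Let $k=h$. If $k$ is below an absolute constant, the claim follows from part (a), or from Lemma~\ref{lem:trivial} when $k=0$. We therefore assume that $k$ is large. We first build a map on binary words that moves every word noticeably, except near the end of a long hidden path.

A \emph{word} is an element of $\{0,1\}^k$, with positions $j=0,\dots,k-1$. Let $\hd$ denote Hamming distance divided by $k$. Given words $w^0,\dots,w^{M+1}$, define a path by
\[
p(t)_j=w_j^{\lfloor t+j/k\rfloor},\qquad t\in\tfrac1k\mathbb Z\cap[0,M+1].
\]
Note that $p(0)=w^0$. For a positive integer $L\le M$ and a word $v$, let
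\[
T_L(v)=\big\{t\in\tfrac1k\mathbb Z\cap[0,L):\hd(v,p(t))\le0.2\big\}.
\]
If $T_L(v)$ is empty, put $g_L(v)=w^0$. Otherwise, put
\[
\delta=\min_{t\in T_L(v)}\hd(v,p(t)),\qquad\tau=\max_{t\in T_L(v)}\big(t+1-100\hd(v,p(t))\big)_+,
\]
\[
g_L(v)_j=\begin{cases}w_j^0,&j/k<20\delta-1,\\p(\tau)_j,&\text{otherwise}.\end{cases}
\]
Here $\tau\in\frac1k\mathbb Z\cap[0,L+1)$, so $g_L$ depends only on $w^0,\dots,w^{L+1}$. Write $g=g_M$, $T=T_M$ and $\eta=10^{-6}$. We use three terms.
\begin{itemize}[nosep]
\item A word $v$ is \emph{terminal} if $T(v)$ contains some $t\ge M-1$.
\item Position $j$ is \emph{stable} at $v$ if $g(v')_j=g(v)_j$ whenever $\hd(v,v')\le\eta$.
\item The sequence $(w^l)$ is \emph{separated} if, for all $l\ne l'$ and every interval $I$ of positions, $w^l$ and $w^{l'}$ differ in at least $|I|/2-k/100$ positions of $I$.
\end{itemize}

\begin{lemma}
\label{lem:path}
Suppose that the sequence is separated and $k\ge1000$. Then $\hd(v,g(v))\ge1/100$ for every non-terminal word $v$. Moreover, at every word, at most $k/400$ positions are unstable.
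\end{lemma}

\begin{proof}
Consider two words, each made of at most three intervals copied from members of the sequence. If they use different members at every position, separation on the at most five common intervals gives distance at least $0.45$. In particular, $\hd(p(t),p(t'))\ge0.45$ when $|t-t'|\ge1$. Hence any two elements of $T(v)$ differ by less than $1$.

\textbf{First}, let $v$ be non-terminal. If $T(v)$ is empty, then $\hd(v,g(v))=\hd(v,p(0))>0.2$. Otherwise, let $t_0\in T(v)$ attain $\delta$. There are three cases.
\begin{itemize}[nosep]
\item If $\delta\le0.05$, then $g(v)=p(\tau)$, and $\tau<M$ because $v$ is not terminal. If $\hd(v,p(\tau))<0.01$, then $\tau\in T(v)$, and the choice $t=\tau$ would exceed the maximum defining $\tau$. So $\hd(v,g(v))\ge0.01$.
\item If $\delta>0.05$ and $\tau=0$, then $g(v)=p(0)$, which is at distance at least $\delta$ from $v$.
\item If $\delta>0.05$ and $\tau>0$, then $\tau\le(t_0+1)+1-5=t_0-3$. So $g(v)$ and $p(t_0)$ use different members at every position, and $\hd(v,g(v))\ge0.45-0.2$.
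\end{itemize}

\textbf{Second}, let $v$ be any word and let $\hd(v,v')\le\eta$. If $T(v)$ is empty or $\delta(v)>0.11$, then $g(v)=g(v')=w^0$. Otherwise, both values of $\delta$ are at most $0.12$, and they differ by at most $\eta$. Let $t$ maximize $t-100\hd(v,p(t))$ over $T(v)$. Comparing it with a point attaining $\delta(v)$ gives $\hd(v,p(t))\le\delta(v)+0.01\le0.13$. Hence $t\in T(v')$, and $\tau(v')\ge\tau(v)-100\eta$. The same holds with $v$ and $v'$ exchanged.

Thus $j$ can be unstable only if $j/k$ is within $20\eta$ of $20\delta(v)-1$, or $\tau(v)+j/k$ is within $100\eta$ of an integer. There are at most $240\eta k+2\le k/400$ such positions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strag}(b)]
Suppose that the algorithm uses at most $N\le e^{k/20000}$ rounds. Let $M=2N+1$, and choose the words $w^l$ independently and uniformly. By Hoeffding's inequality, the sequence is separated except with probability at most $(M+2)^2k^2e^{-k/5000}$.

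\textbf{First}, we define the costs. Let $m=k$, and label the agents of $A$ by the pairs $(j,0)$ and $(j,1)$ for $0\le j<k$. A non-terminal word $v$ \emph{activates} the agent $(j,1-g(v)_j)$ for each position $j$ that is stable at $v$. A terminal word activates all of $A$. Put
\[
I_v=\big\{\lambda v/\sqrt k:1/5\le\lambda\le1\big\},\qquad Y_i=\bigcup_{v\text{ activates }i}I_v .
\]
Let $V_i(u)=\frac12\norm u^2-qu_j/\sqrt k$ for $i=(j,1)$, and $V_i(u)=\frac12\norm u^2$ for all other agents.

\textbf{Second}, we verify \eqref{eq:cond} when the sequence is separated. Given $S$, define the word $v$ by setting $v_j=1$ exactly when $(j,1)\in S$. By \eqref{eq:u}, the minimizer $u$ is within $a/8$ of $\lambda v/\sqrt k$, where $\lambda=q/(|S|+|S\cap A|)\le1$. So $\norm u\le2$.

If $s\ge k$, then $\Pi\ge k$. Otherwise $\lambda\ge1/5$, and Lemma~\ref{lem:cut} gives $\pi_i(u)\ge1/2$ for every agent $i$ activated by $v$. If $v$ is terminal, \eqref{eq:count} gives $\Pi\ge k/2$.

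Suppose that $v$ is not terminal. Let $n_0$ and $n_2$ count the positions for which $S$ contains neither agent and both agents, respectively. Since $|S\cap A|=k-n_0+n_2$, inequality \eqref{eq:count} gives $n_0\le n_2+s$. The agent $(j,1-g(v)_j)$ belongs to $S$ if both agents of position $j$ do. It also belongs to $S$ if $g(v)_j\ne v_j$ and at least one agent of position $j$ does. By Lemma~\ref{lem:path}, it therefore belongs to $S$ for at least
\[
\max\{n_2,\ k/100-n_0\}\ge k/200-s/2
\]
positions. At least $k/400-s/2$ of these are stable. Hence $\Pi\ge s+\frac12(k/400-s/2)\ge c_1k$.

\textbf{Third}, we define the adversary. For a query $(u,z)$, let $X(u)=\{v:\dist(u,I_v)\le a\}$. Let $v_u$ be the lexicographically first element of $X(u)$, or the zero word if $X(u)$ is empty. Neither depends on the random sequence. Since $\dist(I_v,I_{v'})\ge\frac15\sqrt{\hd(v,v')}$, any two words of $X(u)$ are within distance $100a^2=\eta$.

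The adversary silences the $k$ agents $(j,1-g(v_u)_j)$. Suppose that $X(u)$ has no terminal word. By stability, every agent activated by a word of $X(u)$ is then silenced. Thus all replying agents of $A$ answer as if $\pi_i\equiv0$.

\textbf{Finally}, we show that the views coincide. Define an \emph{ideal run} as follows. In round $l$, the adversary uses $g_{2l}$ in place of $g$, and the replying agents of $A$ answer as if $\pi_i\equiv0$. This run does not depend on $\sigma$. Its query $u^l$ in round $l$ depends only on the algorithm's coins and on $w^0,\dots,w^{2l-1}$. For $t\ge2l$, the word $p(t)$ is uniform and independent of these. By Hoeffding's inequality, except with probability at most $NMk\,e^{-k/6}$,
\[
\hd(v_{u^l},p(t))>0.21\qquad\text{for all }1\le l\le N\text{ and }t\in\tfrac1k\mathbb Z\cap[2l,M).
\]
On this event, $g_{2l}(v_{u^l})=g(v_{u^l})$. Also, $X(u^l)$ has no terminal word, because $2l\le M-1$. By induction on $l$, both real runs equal the ideal run.

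For large $k$, the two failure probabilities sum to at most $0.1$. Hence there is a separated sequence for which the views coincide with probability at least $0.9$ over the coins. Lemma~\ref{lem:push} completes the proof, since $k/q=\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:byz}}

\begin{proof}[Proof of part (a)]
Identify $\R^d$ isometrically with $\{x\in\R^{d+1}:\sum_jx_j=1\}$, which contains the standard basis vectors $e_0,\dots,e_d$. Choose disjoint groups $B_0,\dots,B_d$ of $f$ agents each, and let $\delta>0$. Put $G_i(x)=x_j^2+\delta\norm x^2$ for $i\in B_j$, and $G_i(x)=\delta\norm x^2$ for agents in no group.

In instance $l\in\{0,\dots,d\}$, the agents of $B_l$ are faulty. They have true cost $\delta^{-1}\norm{x-e_l}^2$ but report $G_i$. Every other agent has cost $G_i$. All costs are smooth and strongly convex, with constants depending only on $\delta$. The server has the same view in all $d+1$ instances.

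Fix $l$ and a set $S$ with $|S|\ge n-2f$, and let $\delta\to0$. If $S$ meets $B_l$, then $x_S\to e_l$. Otherwise, coordinate $j$ of $x_S$ is proportional to $1/(|S\cap B_j|+\delta|S|)$. Such a set misses at most one group besides $B_l$, and it misses no other group if $|S|=n-f$. So $x_S$ tends to $e_l$ or to some $(e_l+e_j)/2$, and it tends to $e_l$ whenever $|S|=n-f$.

Thus redundancy holds with $\epsilon=1/\sqrt2+o(1)$, and the target in instance $l$ is $e_l+o(1)$. The mean squared distance from any point to $e_0,\dots,e_d$ is at least $d/(d+1)$. In some instance, the error is therefore at least $\big(\sqrt{2d/(d+1)}-o(1)\big)\epsilon$.
\end{proof}

\begin{proof}[Proof of part (b)]
Use the common family with $k=q=n-2f$, $A=[n]$, $P=\varnothing$ and $m=n$. Let the faulty set $F$ be a uniformly random set of $f$ agents, the same in both instances. For every agent $i$, let
\[
V_i(u)=\frac12\norm u^2-\frac2{\sqrt f}\Big(\sum_ju_j-n\,u_i\one_{i\notin F}\Big),
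\]
\[
Y_i=Y=\big\{u:\norm u\le2\text{ and }u_j=1/\sqrt f\text{ for all }j\in F\big\}.
\]

\textbf{First}, we verify \eqref{eq:cond}. By \eqref{eq:u}, the minimizer $u$ is within $a/8$ of the point $\bar u$ with coordinates
\[
\bar u_j=\frac1{\sqrt f}\Big(1-\frac n{|S|}\one_{j\in S\setminus F}\Big).
\]
At most $3f$ coordinates lie outside $S\setminus F$, and $n-|S|\le2f$. So $\norm{\bar u}^2\le3+4f/|S|\le4$, and $\bar u\in Y$. Hence $\norm u\le3$ and $\Pi\ge|S|/2\ge k/2$.

\textbf{Second}, let each faulty agent answer using the formula for a non-faulty agent, with $\pi_i\equiv0$. Consider the ideal run in which all agents answer in this way. It depends on neither $F$ nor $\sigma$. Both real runs agree with it until a query has $\dist(u,Y)<a$.

Such a query has $\norm u\le3$, so at most $36f$ of its coordinates are at least $1/(2\sqrt f)$. At least half of $F$ must be among these coordinates, since otherwise $\dist(u,Y)^2\ge1/8$. For a fixed query, a union bound over subsets of $F$ shows that this has probability at most
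\[
2^f(36f/n)^{f/2}=(144f/n)^{f/2}.
\]
Summing over the rounds, we find a set $F$ for which the views coincide with probability at least $0.9$. Lemma~\ref{lem:push}, with $k=q$, completes the proof.
\end{proof}

\end{document}
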